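# The Limits of Weighted Sampling for Seeding Lloyd-Type Methods

Claude

*Autonomous unpublished manuscript*

Ostrovsky, Rabani, Schulman and Swamy seed Lloyd's method by drawing a pair of points, and then single points, with weights given by squared distances. We ask how much any other choice of weights can gain. A *sampler* draws tuples of data points in rounds, with arbitrary adaptively chosen weights, and sees the data only through its draws. Inputs may have repeated points and any dimension.

We prove that every sampler making $k$ draws has worst-case expected seeding cost at least $2\ln k-O(\ln\ln k)$ times the $k$-means optimum. By an upper bound of Reddy, $k$-means++ is therefore optimal among samplers, including its leading constant. On $\epsilon$-separated data with small $\epsilon$, the number $s$ of extra draws needed for a constant-factor approximation with probability $0.9$ satisfies $s+1=\Theta(1+\epsilon^2\log k)$. With only $r\le\ln k$ rounds, it satisfies $s+1=\Theta(1+\epsilon^2rk^{1/r})$. We also determine, up to a constant factor, the best ratio for any number of rounds and between $k$ and $2k$ draws. The matching samplers for limited rounds are explicit, but we do not claim that they are efficient.

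Additional Key Words and Phrases: $k$-means, randomized seeding, lower bounds, adaptivity

## 1. INTRODUCTION

*Overview.* Lloyd's method depends on its initial centers, and its best-known guarantees come from choosing those centers at random. Ostrovsky et al. [2012] draw a pair of data points with probability proportional to their squared distance. They draw each further point with probability proportional to its squared distance from the earlier ones.

Their analysis assumes that the data is *$\epsilon$-separated*: the optimal cost with $k$ centers is at most $\epsilon^2$ times the optimal cost with $k-1$. For $k=2$, a single draw of a pair almost always finds both clusters. For general $k$, their bound on the success probability of $k$ draws decays exponentially. To obtain constant probability they make more than $2k$ draws, nearly all in separate rounds, and then prune.

This leaves room for a better rule. Some other function of the distances might be less wasteful. The pair step might have an analogue that draws all $k$ seeds at once. A rule might also learn from its early draws which regions to avoid. Lower bounds for one particular rule exclude none of these possibilities.

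We consider all of them together. A *sampler* names in each round an arbitrary nonnegative weight function on tuples, and receives a tuple of data points drawn with those weights. It has unlimited computing power. Its *seeds* are all the points it draws. Our bounds are expressed through

$$R_r(x)=r\,(x^{1/r}-1).$$

For $x\ge3$, this is $\Theta(rx^{1/r})$ when $r\le\ln x$ and $\Theta(\ln x)$ for larger $r$. We obtain three results.

(a) **No weights improve the leading term $2\ln k$.** For every sampler making $k$ draws, there is an input on which its seeds have expected cost at least $2\ln k-O(\ln\ln k)$ times the optimum. Reddy [2026] proved that $k$-means++ achieves $2\ln k+4$. The lower bound remains $(2-o(1))\ln k$ with $k^{o(1)}$ extra draws and $k^{o(1)}$ arbitrary yes/no questions about the input (Theorem 3.3 and Corollary 3.4).

(b) **Separated data has an oversampling threshold.** There are absolute constants $c,C>0$ for which the following holds when $\epsilon$ is small enough. Consider samplers with $k+s$ draws and $r$ rounds. If $s+1\le c\,\epsilon^2R_r(k+1)$, each of them loses a factor $1/\epsilon^2$, with probability at least $0.9$, on some $\epsilon$-separated input. If $s+1\ge C\epsilon^2R_r(k+1)$, one of them loses at most a factor $C$, with probability at least $0.9$, on every such input (Theorems 4.3 and 5.6). With unrestricted rounds, the original rule of Ostrovsky et al. attains the threshold.

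(c) **The trade-off on arbitrary data.** For $0\le s\le k$, the best worst-case expected ratio of a sampler with $k+s$ draws and $r$ rounds is
$$\Theta\Big(1+R_r\Big(\frac{k+1}{s+1}\Big)\Big)$$
(Theorems 3.5 and 5.7). In particular, the best possible $k$-point analogue of the pair step has ratio $\Theta(k)$.

The lower bounds in (b) and (c) persist after any sequence of Lloyd steps, ball-$k$-means steps and deletions of centers, provided ties go to the center of lowest index. The constant 2 in (a) concerns the seeds themselves. The hard inputs have repeated points and dimension $\Theta(k)$. Throughout, we assume that the input has at least as many distinct points as the sampler has draws.

*Literature and Problem Formulation.* For a finite multiset $X\subseteq\mathbb R^d$, a part $Y$ of it, and a set of centers $S$, let $\mathrm{cost}(Y,S)=\sum_{y\in Y}\mathrm{dist}(y,S)^2$. Write $\mathrm{cost}(S)$ for $\mathrm{cost}(X,S)$. The $k$-means optimum $\Delta_k^2(X)$ is the least cost of $k$ centers in $\mathbb R^d$. All ratios are measured against $\Delta_k^2(X)$, even when more than $k$ seeds are drawn.

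Arthur and Vassilvitskii [2007] introduced $k$-means++, which differs from the rule above only in drawing its first point uniformly. They proved an $O(\log k)$ upper bound and a $2\ln k$ lower bound for that rule. Reddy [2026] determined its exact ratio, which is at most $2\ln k+4$; his Lemma 3.1 extends this bound to multisets. Brunsch and Röglin [2013] showed that a logarithmic loss can occur with high probability. The effect of extra draws on this rule was studied by Aggarwal et al. [2009], Makarychev et al. [2020], and Kaplan and Naori [2026]. Jaiswal and Garg [2012] proved that it gives a constant ratio on separated data with probability $\Omega(1/k)$.

Other proposed weights include higher powers of the distance [Bamas et al. 2024] and determinants [Agarwal et al. 2014]. Rozhoň [2020] gave tight round bounds for the particular algorithm $k$-means$\|$. To our knowledge, no earlier lower bound for seeding allows arbitrary adaptive weights. Algorithms that draw many more points and compare their costs, such as that of Lattanzi and Sohler [2019], are not constrained by our bounds.

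Several ingredients have precedents. The model is a relative of the conditional sampling model used by Gouleakis et al. [2017]. Simplices appear already in the lower bound of Arthur and Vassilvitskii. Our passage from product moments to a tail bound follows Panconesi and Srinivasan [1997]. The matching samplers are modeled on volume sampling for low-rank approximation [Deshpande et al. 2006; Guruswami and Sinop 2012]. Their analysis charges each wasted draw the average cost of an unseeded cluster, as in Dasgupta [2013]. Lemma 5.4 is a version for tuples of a lemma that Grunau et al. [2023] proved for single draws.

## 2. PRELIMINARIES

We assume $k\ge2$ and abbreviate $\Delta_k^2(X)$ to $\Delta_k^2$. For $x\ge 1$, the function $R_r(x)$ increases with $x$. It is nonincreasing in $r$, from $R_1(x)=x-1$ to the limit $\ln x$.

*Definition 2.1* [Ostrovsky et al. 2012]. The input is *$\epsilon$-separated* if $\Delta_k^2\le\epsilon^2\Delta_{k-1}^2$.

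*Definition 2.2.* An *$(N,r)$-sampler* is a randomized procedure with at most $r$ rounds. In round $j$, using its coins and the earlier tuples, it chooses a length $t_j$ and a function $w_j:(\mathbb R^d)^{t_j}\to[0,\infty)$. It receives $T_j\in X^{t_j}$ with probability proportional to $w_j(T_j)$. If all these weights vanish, the run ends. We require $\sum_jt_j\le N$. The sampler may depend on $k,d,|X|,\epsilon$ and $\Delta_k^2$, but has no other access to $X$.

A *Lloyd-type step* on an ordered list of centers is one of three operations:

- moving each center to the centroid of its Voronoi set;
- moving each center to the centroid of the data within one third of its distance to the nearest other center (the ball-$k$-means step);
- deleting a center.

Ties go to the center of lowest index, and a center that receives no points stays in place.

Our hard inputs are *simplex inputs*, supported on the unit vectors $e_1,\dots,e_d$. Each vertex is either *heavy*, with $H\ge2$ copies, or *light*, with one copy. We divide all costs by $H$, so that a heavy vertex has mass 1 and a light vertex has mass $\delta=1/H$.

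LEMMA 2.3. *Consider a simplex input with $h$ heavy and $\ell$ light vertices.*

*(i) If $h=k-1$, then $\Delta_k^2\le\ell\delta$. If $h=k$, then $\Delta_k^2\le2\ell\delta$ and $\Delta_{k-1}^2\ge1$.*

*(ii) Seeds that miss $u$ heavy vertices cost at least $2u$. After any sequence of Lloyd-type steps, the cost is at least $u-1$.*

PROOF. For the upper bounds in (i), put centers at the heavy vertices, and at the origin if $h=k-1$. With $k$ heavy vertices and $k-1$ centers, two heavy vertices share a center and together cost at least 1.

The first claim in (ii) holds because distinct vertices are at squared distance 2. For the second, we show that the surviving center $y$ of lowest index always lies in the simplex, and that all other centers remain at their seeds.

Every vertex is within distance $\sqrt2$ of $y$. By the rule for ties, the Voronoi set of any other center therefore contains no vertex but its own. The same is true of its ball, whose radius is at most $\sqrt2/3$. So the other centers do not move, and deletions also preserve the invariant. The $u$ missed vertices are thus served by $y$, and the 1-means cost of $u\ge1$ unit vectors is $u-1$. $\square$

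Each lower bound uses a fixed distribution on mutually isometric simplex inputs, so we may fix the sampler's coins. All vertices have positive mass, so the sampler can foresee a round whose weights all vanish, and we treat such a round as a decision to stop. The sampler is then a finite decision tree. We pad it with empty rounds so that every leaf, or *transcript*, has the form $\tau=(T_1,\dots,T_r)$.

For any nonnegative function $\mu$ on tuples of vertices, define

$$P_\mu(\tau)=\prod_{j=1}^r\frac{w_j(T_j)\mu(T_j)}{Z_j(\mu)},\qquad Z_j(\mu)=\sum_Tw_j(T)\mu(T),$$

with $0/0=0$. Here $w_j$ is the function chosen after $T_1,\dots,T_{j-1}$. This describes a process that aborts when a normalizer vanishes, so

$$\sum_\tau P_\mu(\tau)\le1.\tag{1}$$

When $\mu(T)$ is the product of the masses of the entries of $T$, we recover the law of the actual run. We will also use functions $\mu$ that come from no input.

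## 3. ARBITRARY INPUTS

Our input hides one light vertex in each of many blocks.

(1) *Blocks.* Take $\ell$ disjoint blocks of $b\ge2$ vertices each.

(2) *Masses.* In each block, independently, make a uniformly random vertex light and the others heavy. Add heavy vertices outside the blocks so that there are $h$ heavy vertices in all.

*Analysis.* A sampler that draws all the heavy vertices of a block, and not its light vertex, has identified the light vertex. We show that it cannot acquire this information without risking a draw of that vertex.

Call a block *spoiled* if its light vertex is drawn. Call it *clean* if it is not spoiled and each of its heavy vertices is drawn exactly once. Otherwise call it *sloppy*. Put

$$\theta=b^{1/r},\qquad A=1-\delta+\delta\theta=1+\frac{\delta R_r(b)}r,\qquad \nu=\frac{\delta\theta}A,\qquad p=A^{-r},\qquad p'=(1-\nu)p.$$

Note that $p'=(1-\delta)A^{-r-1}$. The inequality of arithmetic and geometric means (AM–GM) and Bernoulli's inequality give

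$$p\le b^{-\delta},\qquad p\le\frac1{1+\delta R_r(b)},\qquad p'\ge1-\delta-2\delta R_r(b).\tag{2}$$

Give a block the *score* 1 if it is clean, $p'$ if it is sloppy, and 0 if it is spoiled. The score depends only on the block's light vertex $v$ and on the transcript, and we denote it by $\chi(v,\tau)$. Let $f_v(T)=\delta^m$, where $m$ is the number of occurrences of $v$ in $T$.

LEMMA 3.1. *For each block $B$ there is a random nonnegative function $g$ on tuples such that, for every $\mu$ and every $\tau$,*

$$\frac1b\sum_{v\in B}\chi(v,\tau)P_{\mu f_v}(\tau)\le p\cdot\mathrm E_g\big[P_{\mu g}(\tau)\big].$$

PROOF. Let $g_v(T)$ indicate that $v$ does not occur in $T$. Let $g_*(T)$ indicate that no vertex of $B$ occurs more than once in $T$. Checking the cases of zero, one, and several occurrences of $v$, we find

$$f_v\ge g_v\qquad\text{and}\qquad f_v\ge(1-\delta)g_v+\delta g_*.$$

We claim that

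$$\chi(v,\tau)P_{\mu f_v}(\tau)\le p(1-\nu)P_{\mu g_v}(\tau)+p\nu b\,\mathbf 1[B\text{ is clean for }v,\tau]\,P_{\mu g_*}(\tau).\tag{3}$$

We may assume that the left side is positive. If $B$ is sloppy, then $P_{\mu f_v}(\tau)$ and $P_{\mu g_v}(\tau)$ have the same numerators, and (3) follows from $f_v\ge g_v$.

If $B$ is clean, all three probabilities have the same positive numerators. By AM–GM, in each round,

$$Z_j(\mu f_v)\ge A\Big((1-\nu)Z_j(\mu g_v)+\nu\frac{Z_j(\mu g_*)}\theta\Big)\ge A\,Z_j(\mu g_v)^{1-\nu}\Big(\frac{Z_j(\mu g_*)}\theta\Big)^{\nu}.$$

Multiplying over the rounds gives

$$P_{\mu f_v}(\tau)\le p\,P_{\mu g_v}(\tau)^{1-\nu}\big(bP_{\mu g_*}(\tau)\big)^\nu.$$

A second application of AM–GM proves (3).

Now average (3) over $v$. For a given $\tau$, at most one choice of $v$ makes $B$ clean. So the lemma holds if $g$ equals $g_*$ with probability $\nu$, and otherwise equals $g_v$ for a uniform $v\in B$. $\square$

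LEMMA 3.2. *Let $\Lambda=(1-p)\ell$ and $0<\eta<1$. The number $u$ of heavy vertices missed by an $(N,r)$-sampler satisfies*

$$\Pr\big[(2-p')u+N-h\le(1-\eta)\Lambda\big]\le e^{-\eta^2\Lambda/2}.$$

PROOF. Let $\chi_i$ be the score of block $i$. When the light vertices are $v_1,\dots,v_\ell$, the run has law $P_{f_{v_1}\cdots f_{v_\ell}}$. Fix a set $I$ of blocks and a transcript, and apply Lemma 3.1 to the blocks of $I$ in turn. Each time, $\mu$ consists of the factors belonging to the other blocks. This is legitimate because the law of $g$ depends on neither $\mu$ nor $\tau$. Summing over transcripts and using (1), we obtain

$$\mathrm E\prod_{i\in I}\chi_i\le p^{|I|}.\tag{4}$$

Expanding the product then gives

$$\mathrm E\prod_{i=1}^\ell(1-\eta+\eta\chi_i)\le(1-\eta+\eta p)^\ell\le e^{-\eta\Lambda}.$$

Suppose that $\ell_1$ blocks are spoiled and $\ell_2$ are sloppy, and let $Y=\ell_1+(1-p')\ell_2$. Since $1-\eta z\ge(1-\eta)^z$ for $0\le z\le1$, the product on the left is at least $(1-\eta)^Y$. Markov's inequality gives

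$$\Pr[Y\le(1-\eta)\Lambda]\le\big(e^{-\eta}(1-\eta)^{-(1-\eta)}\big)^\Lambda\le e^{-\eta^2\Lambda/2}.$$

Call a draw wasted unless it is the first draw of a heavy vertex. At most $N-h+u$ draws are wasted. Each spoiled block contains a wasted draw, and each sloppy block contains a wasted draw or a missed heavy vertex. Hence $\ell_1\le N-h+u$ and $\ell_1+\ell_2\le N-h+2u$. It follows that

$$Y=p'\ell_1+(1-p')(\ell_1+\ell_2)\le(2-p')u+N-h.\qquad\square$$

THEOREM 3.3. *Let $s\ge0$, $\lambda\ge1$ and $x=k/(s+\lambda)\ge3$. There is a distribution on inputs such that the seeds $S$ of every sampler with at most $k+s$ draws, in any number of rounds, satisfy*

$$\Pr\big[\mathrm{cost}(S)<(2\ln x-6\ln\ln x-21)\,\Delta_k^2\big]\le e^{-\lambda}.$$

PROOF. Let $y=\ln x$. The factor in parentheses is negative for $1\le y\le19$, so assume $y>19$. Use the block input with

$$h=k-1,\qquad H=\lceil y^2\rceil,\qquad \ell=\lceil8(s+\lambda)y^3\rceil,\qquad b=\lceil k/\ell\rceil.$$

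The blocks fit, because $\ell(b-1)\le k-1$. We also have

$$y-3\ln y-\ln9\le\ln b\le y\qquad\text{and}\qquad\ell\delta\ge7(s+\lambda)y.$$

By padding, we may take $r$ so large that $R_r(b)\le2y$. Then (2) gives $1-p'\le5/y$ and

$$\Lambda\ge\ell(1-b^{-\delta})\ge(1-1/y)\,\ell\delta\ln b\ge\ell\delta y/3\ge2\lambda y^2.$$

Apply Lemma 3.2 with $\eta=1/y$, noting that $N-h=s+1\le\ell\delta$. With probability at least $1-e^{-\lambda}$,

$$u\ge\frac{(1-1/y)^2\ln b-1}{1+5/y}\,\ell\delta\ge(\ln b-8)\,\ell\delta.$$

By Lemma 2.3, $\mathrm{cost}(S)\ge2u$ and $\Delta_k^2\le\ell\delta$. The theorem follows since $16+2\ln9<21$. $\square$

COROLLARY 3.4. *Every sampler with $k$ draws has worst-case expected ratio at least $2\ln k-O(\ln\ln k)$. If a sampler may also ask $B$ adaptive yes/no questions about $X$, then Theorem 3.3 holds with probability bound $2^Be^{-\lambda}$. In particular, the ratio is at least $(2-o(1))\ln k$ when $s,B\le k^{o(1)}$.*

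PROOF. For the first claim, take $s=0$ and $\lambda=\ln\ln k$. For the second, consider the $2^B$ ordinary samplers obtained by fixing the answers in advance, each stopped before it exceeds its budget. Every run of the stronger sampler occurs, with the same probability, as a run of one of these. A union bound applies. For the last claim, take $\lambda=B+\ln k$. $\square$

Limiting the number of rounds makes the same input much harder.

THEOREM 3.5. *Let $0\le s\le k$ and $R=R_r\big(\frac{k+1}{s+1}\big)$. There is a distribution on inputs on which every $(k+s,r)$-sampler, with probability at least $0.9$, has cost at least $\max(1/4,R/1600)\,\Delta_k^2$, even after any sequence of Lloyd-type steps.*

PROOF. If $R<400$, take $4k$ heavy vertices. Then $\Delta_k^2\le4k$ and $u-1\ge2k-1\ge k$, so Lemma 2.3 gives ratio at least $1/4$.

Otherwise, let $x=(k+1)/(s+1)$, which exceeds 400. Use the block input with

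$$h=k,\qquad\ell=40(s+1),\qquad b=\lfloor k/\ell\rfloor+1\ge x/40,\qquad H=\lfloor R_r(b)\rfloor.$$

We have

$$R_r(x/40)=40^{-1/r}R-r(1-40^{-1/r})\ge R/40-\ln40,$$

so $H\ge R/80$. By (2), $p\le1/2$, and hence $\Lambda\ge\ell/2$.

Lemma 3.2 with $\eta=1/2$ shows that $2u+s>\ell/4$ with probability at least $1-e^{-\ell/16}>0.9$. In that case $u-1\ge\ell/10$. Since $\Delta_k^2\le2\ell/H$, the ratio is at least $H/20$. $\square$

## 4. THE SEPARATION CONDITION

A single block already shows that no sampler with exactly $k$ draws keeps a constant success probability on separated data as $k$ grows.

COROLLARY 4.1. *For $0<\epsilon\le1$ there is a distribution on $\epsilon$-separated inputs on which every sampler with $k$ draws satisfies*
$$\Pr[\mathrm{cost}(S)<2\Delta_k^2/\epsilon^2]\le(k+1)^{-\epsilon^2/3}.$$

PROOF. Take one block, with $b=k+1$, $h=k$ and $H=\lceil2/\epsilon^2\rceil$. By Lemma 2.3, the input is $\epsilon$-separated, and the stated event requires the block to be clean. Apply (4) and (2). $\square$

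Extra draws require a different argument, because they let the sampler reduce its risk. It can insist that a vertex occur twice in a tuple, in which case a light vertex contributes a factor $\delta^2$ instead of $\delta$. Section 3 wrote off every block in which this happens. For one round and fixed $\epsilon$, that argument forces only about $\sqrt k$ extra draws, whereas the truth is linear in $k$. We now charge for repetitions directly.

(1) *Vertices.* Let $\sigma=s+1$, $\ell=11\sigma$ and $H=\lceil2\ell/\epsilon^2\rceil$. Take $k+\ell$ vertices.

(2) *Masses.* Make a uniformly random set of $k$ vertices heavy, and the others light.

By Lemma 2.3, this input is $\epsilon$-separated and has $\Delta_k^2\le\epsilon^2$.

*Analysis.* Fix a deterministic $(k+s,r)$-sampler, and let $R=R_r(k+1)$. Call a transcript *good* if it misses at most one heavy vertex. Call a draw *repeated* if its vertex occurred earlier, in the same tuple or in a previous one.

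A good transcript has at most $\sigma$ draws that are light or repeated. Set to zero the weight of every tuple that would bring the number of repeated draws above $\sigma$. This leaves the numerators of good transcripts unchanged and cannot increase their normalizers. It therefore suffices to analyze the modified sampler.

Fix a set $V$ of $k+1$ vertices, and fix arbitrary nonnegative masses outside $V$. Let $P_v^z$ be the measure on transcripts when $v\in V$ has mass $z$ and the rest of $V$ has mass 1. Let $E_v$ be the set of transcripts that avoid $v$ and miss at most one other vertex of $V$. The next lemma says that adding one light vertex halves the chance of success, up to a small error.

LEMMA 4.2. *Let $\beta=2(H+2\sigma+1)/R$. For uniformly random $v\in V$,*

$$\mathrm E_v\big[P_v^\delta(E_v)\big]\le\tfrac12\big(\mathrm E_v\big[P_v^0(E_v)\big]+\beta\big).$$

PROOF. We may assume $H+2\sigma\le R$, since otherwise $\beta>2$. Let $Q=P_v^1$, which does not depend on $v$. Transcripts with $Q(\tau)=0$ have measure zero throughout, and we ignore them.

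For $\tau\in E_v$, let $a_j,a_j',a_j''$ be the probabilities under $Q$, given the first $j-1$ rounds of $\tau$, that round $j$ draws $v$ zero times, once, and more than once, respectively. Then $a_j>0$. Put $z_j=a_j'/a_j$. Comparing normalizers gives

$$P_v^0(\tau)=\frac{Q(\tau)}{\prod_ja_j},\qquad P_v^\delta(\tau)\le\frac{Q(\tau)}{\prod_j(a_j+\delta a_j')}\le\frac{P_v^0(\tau)}{1+\delta\sum_jz_j}.$$

Let $E_v^-$ consist of the transcripts in $E_v$ with $\sum_jz_j\le H$. Since $\delta H=1$,

$$P_v^\delta(E_v)\le\tfrac12\big(P_v^0(E_v)+P_v^0(E_v^-)\big).$$

It remains to prove that $\sum_vP_v^0(E_v^-)\le(k+1)\beta$.

Let $\gamma(z)=(1+z/r)^r$. We split $P_v^0(\tau)$ using the identity

$$1=\prod_{i\le r}(1-a_i'')+\sum_{j\le r}a_j''\prod_{i<j}(1-a_i''),\tag{5}$$

and note that $(1-a_i'')/a_i=1+z_i$.

The first term of (5) contributes $Q(\tau)\prod_i(1+z_i)\le\gamma(H)Q(\tau)$, by AM–GM. A transcript belongs to at most two of the sets $E_v$, so these contributions total at most $2\gamma(H)$.

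The $j$th summand of (5) depends only on $v$ and the prefix $\pi=(T_1,\dots,T_{j-1})$. The extensions of $\pi$ have total $P_v^0$-measure at most $Q(\pi)/\prod_{i<j}a_i$. Those in $E_v^-$ therefore contribute at most

$$Q(\pi)\,a_j''\prod_{i<j}(1+z_i).$$

If such an extension exists, the last product is at most $e\gamma'(H)$. For $r=1$ this is immediate, and for $r\ge2$ it follows from

$$\Big(1+\frac H{r-1}\Big)^{r-1}\le\Big(\frac r{r-1}\Big)^{r-1}\Big(1+\frac Hr\Big)^{r-1}.$$

The sum of $Q(\pi)a_j''$ over $v,j,\pi$ is at most the expected number of repeated draws in the process $Q$, which is at most $\sigma$. By convexity of $\gamma$, we conclude that

$$\sum_vP_v^0(E_v^-)\le2\gamma(H)+e\sigma\gamma'(H)\le2\gamma(H+2\sigma).$$

Finally, $\gamma(0)=1$ and $\gamma(R)=k+1$, so convexity also gives $\gamma(H+2\sigma)\le1+k(H+2\sigma)/R$. Since $R\le k$, the sum is at most $(k+1)\beta$. $\square$

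THEOREM 4.3. *Let $0<\epsilon\le1$ and $s+1\le\epsilon^2R_r(k+1)/2000$. There is a distribution on $\epsilon$-separated inputs on which every $(k+s,r)$-sampler, with probability at least $0.9$, has cost at least $\Delta_k^2/\epsilon^2$, even after any sequence of Lloyd-type steps.*

PROOF. We introduce the light vertices one at a time. Assign masses uniformly at random so that $k$ vertices have mass 1, $i$ have mass $\delta$, and $\ell-i$ have mass 0. Let $F_i\le1$ be the expected measure of the good transcripts.

Choose one of the $i$ light vertices uniformly, call it $v$, and let $V$ consist of $v$ and the heavy vertices. Given $V$ and the masses outside it, $v$ is uniform in $V$. A good transcript avoids at least $i-\sigma$ of the light vertices. Hence Lemma 4.2 gives

$$(1-\sigma/i)F_i\le\tfrac12(F_{i-1}+\beta).$$

For $i\ge4\sigma$ this implies $F_i\le\frac23(F_{i-1}+\beta)$. There are at least eight such indices up to $\ell$, so $F_\ell\le(2/3)^8+2\beta$.

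We have $H\le23\sigma/\epsilon^2$, so $\beta\le52\sigma/(\epsilon^2R)\le0.026$. Thus $F_\ell<0.1$. With probability at least $0.9$, two heavy vertices are missed. By Lemma 2.3, the cost then remains at least $1\ge\Delta_k^2/\epsilon^2$. $\square$

## 5. MATCHING SAMPLERS

We now show that Theorems 3.5 and 4.3 are tight up to constants. We first construct the weights, then analyze them for arbitrary round lengths, and finally choose the lengths.

### 5.1. Extending the Pair Step

In the pair step, each point is drawn according to its squared distance from the other. We need an approximate form of this property for longer tuples.

Consider a sampler with fixed round lengths $t_1\ge2,t_2,\dots,t_r$. Call it *$K$-faithful* if the following holds for every round $j$ and every position in $T_j$. Conditioned on all the other draws of rounds $1,\dots,j$, which form a set $S'$, the draw in that position has probability proportional to a function $f$ with

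$$\mathrm{dist}(x,S')^2\le f(x)\le K\,\mathrm{dist}(x,S')^2.$$

The rule of Ostrovsky et al. is 1-faithful.

LEMMA 5.1. *There is a positive function $\Phi$ on nonempty finite subsets of $\mathbb R^d$ such that, for $x\notin S$,*

$$\mathrm{dist}(x,S)^2\le\frac{\Phi(S\cup\{x\})}{\Phi(S)}\le4e^2\,\mathrm{dist}(x,S)^2.$$

*Consequently, a $4e^2$-faithful sampler exists for any round lengths with $t_1\ge2$.*

PROOF. For $z>0$, let $\kappa_z(S)$ be the minimum, over partitions of $S$ into paths, of the number of paths plus their total length divided by $z$. Define

$$\ln\Phi(S)=2\int_0^\infty\big(\kappa_z(S)-1-(|S|-1)\mathbf 1[z<1]\big)\frac{dz}z.$$

The integrand vanishes when $|S|=1$. With $D=\mathrm{dist}(x,S)$, we claim that

$$\mathbf 1[z\le D]\le\kappa_z(S\cup\{x\})-\kappa_z(S)\le\min(1,2D/z).$$

For the upper bound, either give $x$ its own path, or insert it next to its nearest point of $S$. For the lower bound, removing $x$ and shortcutting never increases the objective. If $z\le D$, cutting an edge at $x$ does not increase it either, so $x$ forms its own path in some optimal partition.

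The claim shows, by induction on $|S|$, that the integral converges. It also shows that adding $x$ changes $\ln\Phi$ by an amount between $2\ln D$ and $2\ln(2D)+2$.

For the sampler, let $S$ be the set of earlier seeds. Give a tuple $T$ weight $\Phi(S\cup T)$ if its entries are distinct and outside $S$, and weight 0 otherwise. $\square$

### 5.2. The Cost of Faithful Sampling

Fix a $K$-faithful sampler with $k+s$ draws, and an optimal clustering $X_1,\dots,X_k$ with centers $c_1,\dots,c_k$. We may assume $\Delta_k^2>0$, since otherwise every distinct point is drawn.

Let $S_j$ be the set of seeds after round $j$. A cluster is *hit* once it contains a seed. Let $u_j$ be the number of unhit clusters after round $j$, and let $U_j$ be their total cost with respect to $S_j$. The *waste* of round $j$ is $W_j=t_j-(u_{j-1}-u_j)$, and the total waste is $W=\sum_jW_j=u_r+s$. Put $q_j=\max(k-|S_j|,0)$. Since $u_j=k-|S_j|+W_1+\dots+W_j$,

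$$W_j\ge1\ \text{ and }\ u_j\ge1\quad\Longrightarrow\quad u_j\ge q_j+1.\tag{6}$$

Let $G_j$ be the total cost of the clusters hit by round $j$, each measured at the end of the round in which it was first hit. Then $G_j$ is nondecreasing in $j$, and $\mathrm{cost}(S_r)\le G_r+U_r$.

We use the following fact from Arthur and Vassilvitskii [2007]. If $S'$ is nonempty and $x\in X_i$ is drawn with probability proportional to $\mathrm{dist}(x,S')^2$, then $\mathrm E[\mathrm{cost}(X_i,S'\cup\{x\})]\le8\Delta_1^2(X_i)$.

LEMMA 5.2. $\mathrm E[G_r]\le8K\Delta_k^2$.

PROOF. When $X_i$ is first hit, divide its cost equally among the seeds that it receives in that round. Fix a position in a round. Condition on the other draws up to that round, on $X_i$ being unhit before the round, and on the draw in this position lying in $X_i$.

The fraction assigned to this position is now fixed. Each point of $X_i$ is drawn with at most $K$ times its probability in the fact above, so the expected cost of $X_i$ is at most $8K\Delta_1^2(X_i)$. The fractions sum to at most 1 over all positions and rounds. Summing over $i$ proves the lemma. $\square$

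LEMMA 5.3. *For every round $j$, $\mathrm E[W_j\,\mathrm{cost}(S_j)]\le C_1t_j\Delta_k^2$, where $C_1=K(8K+4)$.*

PROOF. Call a draw of round $j$ *redundant* if its cluster $X_i$ was hit in an earlier round, or contains another draw of round $j$ that is at least as close to $c_i$. At least $W_j$ draws are redundant.

Fix a position and condition on the other draws $S'$ of rounds $1,\dots,j$. The points that would be redundant in this position have total cost at most $G_{j-1}+4\Delta_k^2$ with respect to $S'$. Indeed, a point $x$ of the second kind is within $2\|x-c_i\|$ of $S'$. So the draw is redundant with probability at most

$$K(G_{j-1}+4\Delta_k^2)/\mathrm{cost}(S').$$

Now use $\mathrm{cost}(S_j)\le\mathrm{cost}(S')$, sum over the positions, and apply Lemma 5.2. $\square$

The next lemma prevents the factor $K$ from compounding over the rounds. We interpret $U_r/W$ as 0 when $u_r=0$.

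LEMMA 5.4. *Condition on rounds $1,\dots,j$, where $j\ge1$ and $u_j\ge1$. Then $\mathrm E[U_r/W]\le(2K+4)U_j/u_j$.*

PROOF. Let $\alpha=U_j/u_j$. We use three terms.

- A cluster is *cheap* if, after round $j$, it is unhit and costs at most $2\alpha$. At least $u_j/2$ clusters are cheap.
- A cluster is *dear* at time $m\ge j$ if, after round $m$, it is unhit and costs more than $2K\alpha$. It is then dear at times $j,\dots,m$, and is not cheap.
- A draw *takes* a cluster if the cluster was unhit before that round and receives no other draw in that round.

Let $L_m$ be one plus the number of cheap clusters not taken by the end of round $m$. We claim that, for each $i$,

$$M_m=\mathbf 1[X_i\text{ is dear at time }m]/L_m$$

is a supermartingale.

Condition on the rounds before $m$, and suppose that $X_i$ is dear at time $m-1$; otherwise $M_m=M_{m-1}=0$. We have

$$L_{m-1}M_m=\mathbf 1[X_i\text{ is dear at time }m]+\sum_aM_m\,\mathbf 1[\text{draw }a\text{ takes a cheap cluster}],\tag{7}$$

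where $a$ ranges over the positions of round $m$.

Fix $a$ and condition on the other draws $S'$ up to round $m$. The $a$th term vanishes unless $S'$ misses $X_i$ and $\mathrm{cost}(X_i,S')>2K\alpha$, so assume both. Let $L'$ be the value that $L_m$ would have if draw $a$ were omitted. At most $L'-1$ cheap clusters are missed by $S'$. By faithfulness, draw $a$ is no more likely to fall in a given one of them than in $X_i$. If it falls in one of them, then $L_m=L'-1$. Hence the conditional expectation of the $a$th term is at most the conditional probability that draw $a$ takes $X_i$.

The sum in (7) thus has expectation at most the probability that $X_i$ is taken in round $m$. A taken cluster is not dear, so $\mathrm E[L_{m-1}M_m]\le1$. This proves the claim.

Suppose that $X_i$ is dear at time $r$. Then $X_i$ and the unhit cheap clusters together number at most $u_r\le W$. Every other cheap cluster that was not taken received two draws in one round, so there are at most $W$ of those. Thus $L_r\le2W$, and

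$$\mathrm E\big[\mathbf 1[X_i\text{ is dear at time }r]/W\big]\le2\,\mathrm E[M_r]\le2/L_j\le4/u_j.$$

Costs only decrease, so the dear clusters contribute at most $4U_j/u_j$ to $\mathrm E[U_r/W]$. The other unhit clusters contribute at most $2K\alpha$, since $u_r\le W$. $\square$

### 5.3. Choosing the Rounds

LEMMA 5.5. *Let $s\ge0$ and $0\le s'\le k$ be integers, and let $x=(k+1)/(s'+1)$. There are $r'\le r$ round lengths with sum $k+s$ and $t_1\ge2$ such that*

$$\sum_{j<r'}\frac{t_j}{q_j+1}+\frac{t_{r'}}{s'+1}\le6+18R_r(x)+\frac s{s'+1}.$$

PROOF. Let $r'=\max(1,\min(r,\lfloor\log_3x\rfloor))$ and $\theta=x^{1/r'}$. Choose the lengths so that $q_j+1=\lfloor(k+1)\theta^{-j}\rfloor$ for $j<r'$, and make all remaining draws in the last round. If $r'\ge2$, then $\theta\ge3$, so every length is at least 2. If $r'=1$, then $t_1=k+s\ge2$.

Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, the left side is at most $2r'\theta+s/(s'+1)$. If $x<3$, then $r'\theta<3$. Otherwise $\theta\ge3$, and there are two cases. If $r'=r$, then $r'\theta\le\frac32R_r(x)$. If $r'=\lfloor\log_3x\rfloor$, then $\theta\le9$ and $r'\theta\le9\ln x\le9R_r(x)$. $\square$

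THEOREM 5.6. *There are absolute constants $C,\epsilon_0>0$, with $C\epsilon_0^2<1$, such that the following holds for $\epsilon\le\epsilon_0$. If $s+1\ge C\epsilon^2R_r(k+1)$, some $(k+s,r)$-sampler has cost at most $C\Delta_k^2$, with probability at least $0.9$, on every $\epsilon$-separated input with at least $k+s$ distinct points. If $s+1\ge C\epsilon^2\ln(k+1)$, the rule of Ostrovsky et al. with $k+s$ draws has the same guarantee.*

PROOF. Assume $\epsilon^2\le1/17$. Let $\Gamma=\Delta_{k-1}^2-\Delta_k^2\ge16\Delta_k^2$ and $D_i=\min_{i'\ne i}\|c_i-c_{i'}\|$. Reassigning $X_i$ to the nearest other center shows that $|X_i|D_i^2\ge\Gamma$.

If $X_i$ is unhit after round $j$, every seed is at distance at least $D_i/2$ from $c_i$. Minkowski's inequality then gives

$$\sqrt{\mathrm{cost}(X_i,S_j)}\ge\sqrt{|X_i|}\,D_i/2-\Delta_k\ge\sqrt\Gamma/4.$$

Hence $\mathrm{cost}(S_j)\ge u_j\Gamma/16\ge u_j\Delta_k^2/(17\epsilon^2)$. By Lemma 5.3, $\mathrm E[W_ju_j]\le17C_1\epsilon^2t_j$.

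If some cluster is never hit, then $W\ge s+1$ and every $u_j$ is at least 1. By (6),

$$\Pr[\text{some cluster is never hit}]\le\frac{17C_1\epsilon^2}{s+1}\sum_j\frac{t_j}{q_j+1}.$$

For the sampler given by Lemmas 5.1 and 5.5 with $s'=0$, the sum is $O(R_r(k+1))+s$. For the rule of Ostrovsky et al., it is $O(\ln(k+1))+s$. In either case the probability is at most $0.05$ when $C$ is large and $\epsilon_0$ is small.

When every cluster is hit, the cost is at most the final value of $G_j$. By Lemma 5.2, this exceeds $160K\Delta_k^2$ with probability at most $0.05$. $\square$

Together with Theorem 4.3, this shows that the least $s$ for which an $r$-round sampler has this guarantee satisfies

$$s+1=\Theta\big(1+\epsilon^2R_r(k+1)\big).$$

THEOREM 5.7. *For $0\le s\le k$ and $r\ge1$, some $(k+s,r)$-sampler has expected cost $O\big(1+R_r(\frac{k+1}{s+1})\big)\Delta_k^2$ on every input with at least $k+s$ distinct points.*

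PROOF. Use Lemmas 5.1 and 5.5 with $s'=s$. Write $U_{r'}=\sum_jW_jU_{r'}/W$. For $j<r'$, Lemma 5.4 and (6) give

$$\mathrm E[W_jU_{r'}/W]\le(2K+4)\,\frac{\mathrm E[W_jU_j]}{q_j+1}.$$

For $j=r'$, use the fact that $W\ge s+1$ whenever $U_{r'}>0$. Since $U_j\le\mathrm{cost}(S_j)$, Lemma 5.3 yields

$$\mathrm E[U_{r'}]\le(2K+4)C_1\Delta_k^2\Big(\sum_{j<r'}\frac{t_j}{q_j+1}+\frac{t_{r'}}{s+1}\Big).$$

Lemmas 5.2 and 5.5 complete the proof. $\square$

## 6. CONCLUSIONS AND DISCUSSION

Within weighted sampling, squared distances leave little to be gained. With $k$ draws, no weights improve the leading term $2\ln k$. On separated data, the surplus of more than $k$ draws used by Ostrovsky et al. can be reduced to order $\epsilon^2\log k$, and no sampler needs asymptotically fewer. Joint draws can save rounds, at a price given by $R_r$. A seeding method that does substantially better must draw more points, or obtain substantial information about the data by other means.

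Three questions remain. First, we do not know whether the distributions of Lemma 5.1 can be sampled in polynomial time. Second, our hard inputs use repeated points and dimension $\Theta(k)$, and our proofs do not cover samplers that exploit a promise of distinct points or of fixed dimension. Third, an additive $O(\ln\ln k)$ separates Corollary 3.4 from the ratio of $k$-means++, and we do not know whether any sampler with exactly $k$ draws gains more than an additive constant.
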